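# A Short Proof of the Burachik–Martínez-Legaz Characterization of Bregman Distances

Claude

*Autonomous unpublished manuscript*

**Abstract** Burachik and Martínez-Legaz gave necessary and sufficient conditions for a real bifunction on a nonempty convex subset of a Banach space to be the Bregman distance of a differentiable convex function. We prove their theorem under the same hypotheses. The nontrivial implication becomes a chain of four equalities: one is the mean value theorem, and each of the other three uses one of the conditions. Their second characterization, and the uniqueness of the convex function up to an affine term, follow in a few lines.

## 1 Introduction

This note concerns the problem of recognizing a Bregman distance when its generating function is not given. A differentiable convex function $h$ on a convex subset $C$ of a Banach space generates the distance

$$D_h(x,y):=h(x)-h(y)-\langle x-y,\nabla h(y)\rangle,\qquad x,y\in C, \tag{1.1}$$

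which goes back to Bregman [4] and serves as a penalty term in proximal methods. Several criteria for a bifunction $D$ to have this form are known. Banerjee, Guo and Wang [3] use the optimality of the conditional expectation as a predictor. Alvarez, Correa and Marechal [2] use the gradient and the Hessian. Chodrow [7] uses the agreement between the Jensen gap and the mean divergence from the centroid. The criterion treated here is that of Burachik and Martínez-Legaz [5, Theorem 4.1]. It holds in every Banach space and involves only first derivatives in the first variable.

The proof in [5] splits the partial gradient of $D$ into two mappings, shows that they are opposite, and builds a primitive $h$ of one of them. It then shows that an auxiliary expression is an unknown function $k$ of the second variable, and eliminates $k$. The shortest earlier argument that we know is the proof of the companion result [5, Theorem 4.4]. It starts from $h:=D(\cdot,z)$ and a condition linking the gradients at three points, and it too introduces $k$ and then computes it.

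We borrow the choice $h:=D(\cdot,z)$ from that proof. We then apply the mean value theorem to $D(\cdot,y)-h$ between $y$ and $x$, and the resulting equality is already $D(x,y)=D_h(x,y)$. There is no normalization of the splitting, no primitive to build and no function $k$ to determine. The saving lies in these steps and not in a new tool: the arguments of [5] are also elementary, and they need the mean value theorem to pass from a zero gradient to a constant function.

Section 2 fixes the notation and recalls the mean value theorem. Section 3 proves both characterizations and the uniqueness statement. It also shows that the main theorem itself implies that differentiable convex functions with equal gradients differ by a constant. No result of [5] is used in the proofs.

## 2 Preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$, and $C\subseteq X$ is nonempty and convex. The set $C$ need not be open or closed, and its interior may be empty. We write $[x,y]$ for the segment joining $x$ and $y$. A mapping $G:C\times C\to X^*$ is *additively separable* if $G(x,y)=R(x)+P(y)$ on $C\times C$ for some $R,P:C\to X^*$.

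**Definition 2.1** We call $f:C\to\mathbb R$ *differentiable*, with gradient $\nabla f:C\to X^*$, if

$$\lim_{t\downarrow0}\frac{f(y+t(x-y))-f(y)}{t}=\langle x-y,\nabla f(y)\rangle\qquad\text{for all }x,y\in C. \tag{2.2}$$

For such an $f$, convex or not, $D_f$ is defined as in (1.1). For $D:C\times C\to\mathbb R$, we denote by $\nabla_1D(x,y)$ the gradient of $D(\cdot,y)$ at $x$.

**Remark 2.2** Gâteaux and Fréchet differentiability both imply (2.2). The results below hold, with the same proofs, if either notion is used throughout. Indeed, we only form sections of $D$, differences, and sums with continuous affine functions.

If $C$ has empty interior, the gradient need not be unique, but (2.2) shows that $D_f$ does not depend on its choice. Conditions on $\nabla_1D$ are then understood to hold for some choice of gradients.

**Fact 2.3** (Mean value theorem) If $g:C\to\mathbb R$ is differentiable and $x,y\in C$, then $g(x)-g(y)=\langle x-y,\nabla g(w)\rangle$ for some $w\in[x,y]$.

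This is Lagrange's theorem for $\varphi(t):=g(p_t)$, where $p_t:=y+t(x-y)$. Applying (2.2) at $p_t$, towards $x$ and towards $y$, shows that $\varphi$ is differentiable on $[0,1]$ with $\varphi'(t)=\langle x-y,\nabla g(p_t)\rangle$.

## 3 Two Characterizations of Bregman Distances

We begin with the main result. Its conditions carry the same labels as in [5].

**Theorem 3.1** [5, Theorem 4.1] *Let $C\subseteq X$ be nonempty and convex, and let $D:C\times C\to\mathbb R$. Then $D=D_h$ for some differentiable convex $h:C\to\mathbb R$ exactly when the following hold:*

(a) *$D(\cdot,y)$ is convex and differentiable for each $y\in C$;*

(b) *$D(y,y)=0$ for each $y\in C$;*

(c) *$\nabla_1D$ is additively separable;*

(d) *$\nabla_1D(y,y)=0$ for each $y\in C$.*

*In that case one may take $h=D(\cdot,z)$ for any $z\in C$.*

*Proof* The function $D_h(\cdot,y)$ is the sum of $h$ and a continuous affine function, it vanishes at $y$, and

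$$\nabla_1D_h(x,y)=\nabla h(x)-\nabla h(y). \tag{3.3}$$

Hence $D_h$ satisfies (a)–(d).

For the converse, fix $z\in C$ and let $h:=D(\cdot,z)$, which is convex and differentiable by (a). Given $x,y\in C$, let $g:=D(\cdot,y)-h$. Condition (c) makes $\nabla g=\nabla_1D(\cdot,y)-\nabla_1D(\cdot,z)$ constant, because the term depending on the first variable cancels. Thus, for some $w\in[x,y]$,

$$
\begin{aligned}
D(x,y)-h(x)+h(y)&=g(x)-g(y) &&\text{by (b)}\\
&=\langle x-y,\nabla g(w)\rangle &&\text{by the mean value theorem}\\
&=\langle x-y,\nabla g(y)\rangle &&\text{by (c)}\\
&=-\langle x-y,\nabla h(y)\rangle &&\text{by (d).}
\end{aligned}
\tag{3.4}
$$

This is the equality $D(x,y)=D_h(x,y)$. $\square$

**Remark 3.2** Written in terms of $D$ alone, (3.4) reads

$$D(x,y)+D(y,z)-D(x,z)=-\langle x-y,\nabla_1D(y,z)\rangle .$$

For a Bregman distance, this is the three-point identity of Chen and Teboulle [6, Lemma 3.1]. Our proof derives that identity from the conditions and reads it, with $z$ fixed, as the formula $D=D_{D(\cdot,z)}$. The use of the value and the gradient on the diagonal to identify an affine difference also appears at the end of the proof of [7, Theorem 1].

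The second characterization replaces (c) and (d) by Sincov's functional equation. Deducing separability from that equation is a standard step (see, e.g., [1]).

**Theorem 3.3** [5, Theorem 4.4] *Let $C\subseteq X$ be nonempty and convex, and let $D:C\times C\to\mathbb R$. Then $D=D_h$ for some differentiable convex $h:C\to\mathbb R$ exactly when $D$ satisfies* (a), (b) *and*

(e) *$\nabla_1D(x,y)+\nabla_1D(y,z)=\nabla_1D(x,z)$ for all $x,y,z\in C$.*

*Proof* Every $D_h$ satisfies (a) and (b), and it satisfies (e) by (3.3). Conversely, taking $x=y=z$ in (e) gives (d), and fixing $y$ in (e) gives (c). Now apply Theorem 3.1. $\square$

The statement in [5] also allows $C=\emptyset$, where it is trivial. We next recover [5, Remark 4.2 and Corollaries 4.3 and 4.5].

**Corollary 3.4** *Let $C\subseteq X$ be nonempty and convex. Two differentiable convex functions on $C$ generate the same Bregman distance if and only if their difference is affine. Hence $h\mapsto D_h$ induces a bijection from these functions, taken modulo affine functions, onto the bifunctions satisfying* (a)–(d)*, or equivalently* (a), (b) *and* (e).

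*Proof* Let $u:=h_1-h_2$, so that $D_{h_1}-D_{h_2}=D_u$. If $D_u=0$, then $u=u(z)+\langle\,\cdot-z,\nabla u(z)\rangle$ for any $z\in C$, so $u$ is affine. If $u$ is affine, the quotient in (2.2) equals $u(x)-u(y)$ for all $t\in\,]0,1]$, so $D_u=0$. The induced mapping is therefore well defined and injective. Theorems 3.1 and 3.3 describe its range. $\square$

Only the second equality in (3.4) goes beyond substitution. The final remark shows that some integration step of this kind is contained in the statement of the theorem.

**Remark 3.5** Theorem 3.1 implies that two differentiable convex functions $f_1,f_2$ on $C$ with $\nabla f_1=\nabla f_2$ differ by a constant. To see this, we may assume that $C$ contains two distinct points $y_1,y_2$. Define

$$D(\cdot,y_2):=D_{f_2}(\cdot,y_2),\qquad D(\cdot,y):=D_{f_1}(\cdot,y)\quad\text{for }y\ne y_2 .$$

Conditions (a) and (b) are immediate. By (3.3), $\nabla_1D(x,y)=\nabla f_1(x)-\nabla f_1(y)$ on $C\times C$, so (c) and (d) hold too. Hence $D=D_h$ for some differentiable convex $h$.

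The equality $D_h(\cdot,y_1)=D_{f_1}(\cdot,y_1)$ makes $h-f_1$ affine. Thus $D_h=D_{f_1}$ by the first assertion of Corollary 3.4, whose proof does not use the mean value theorem. In particular, $D_{f_2}(\cdot,y_2)=D_{f_1}(\cdot,y_2)$. The gradient terms cancel, leaving $f_2-f_1\equiv f_2(y_2)-f_1(y_2)$.
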